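# Confidence–Round Tradeoffs for Batched Coarse Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider coarse ranking of $n$ bandit arms into $k$ clusters, with a fixed budget and $R$ rounds. Karpov and Zhang (NeurIPS 2020) reach error probability $e^{-L}$ with $\tilde O(n^{1/R}LH)$ pulls, where $H$ is the instance complexity. We show that the costs of batching and of confidence do not multiply. For $R\ge3$ and $L\le n^{1/(3R-3)}$, a budget of $\tilde O\big((nL^2\min\{k,L\})^{1/R}H\big)$ suffices. This is optimal in the worst case over cluster sizes, for each $k\le n/2$. For every $L$ and every vector of cluster sizes, we also determine up to a constant factor how many rounds a budget of $\Gamma LH$ requires, once $\Gamma$ is at least polylogarithmic. In particular, $O(\log\log n)$ rounds give a near-optimal budget when $L\ge n$. The lower bounds answer the open question of Karpov and Zhang.

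## 1 Introduction

In *coarse ranking* there are $n$ arms, and a pull of arm $i$ returns an independent reward in $[0,1]$ with unknown mean $\theta_i$. The learner knows a vector $\mathbf m$ of integers $0=m_0<\dots<m_k=n$, with $k\ge2$. For each $c$ it must name the arms whose means have ranks $m_{c-1}+1,\dots,m_c$. It has $T$ pulls and $R$ rounds, and commits to all pulls of a round before seeing their outcomes.

The main theorem of Karpov and Zhang [1, Theorem 2] gives an algorithm, SRank, with error probability at most
$$2nR\exp\left(-\frac{T}{256\,R\,n^{1/R}H}\right).$$
Their lower bound concerns constant error and the single vector $\mathbf m=(0,1,n)$. They ask for lower bounds for general $\mathbf m$.

SRank never revisits a decision, so each decision must be made at full confidence. We decide at low confidence and repair the few mistakes in later rounds. The difficulty is that one misjudged arm can shift many cluster boundaries, and thereby hide many other hard arms.

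**Our Contributions.** We need two definitions.

**Definition 1** (Gaps). For $z\in\mathbb R^n$, write $z_{[1]}\ge\dots\ge z_{[n]}$, breaking ties by index. Ranks outside $[n]$ have value $\pm\infty$. Let $C_c(z)$ be the $c$-th cluster. For a *boundary* $j\in[k-1]$, put
$$g_j(z)=z_{[m_j]}-z_{[m_j+1]},\qquad D_j^z(v)=\max\{|v-z_{[m_j]}|,\,|v-z_{[m_j+1]}|\}.$$
Let $\Delta_{ij}(z)=D^z_j(z_i)$ and $\Delta_i(z)=\min_j\Delta_{ij}(z)$. Let $H_c(z)=\sum_{i\in C_c(z)}\Delta_i(z)^{-2}$ and $H(z)=\sum_cH_c(z)$.

For $z=\theta$, these are the gaps and the complexity of [1].

**Definition 2** (Budget Ratio). $\Phi=\Phi(\mathbf m,R,\delta)$ is the infimum of all $\phi$ with the following property. For every $T$, some $R$-round algorithm with budget $T$ errs with probability at most $\delta$ on every instance with $H\le T/\phi$.

Throughout, $L=\ln(1/\delta)\ge2$ and $\kappa=\min\{k,L\}$. Tildes hide $\log^{O(1)}n$ factors, uniformly in $\mathbf m,R,\delta$. SRank gives $\Phi=\tilde O(n^{1/R}L)$. We prove the following.

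1. If $R\ge3$ and $L^2\kappa\le n^{1/(R-1)}$, then
$$\Phi=\tilde O\big((nL^2\kappa)^{1/R}\big).$$
This saves a factor $\tilde\Omega(L^{1-3/R})$ over SRank. For larger $L$ we get $\Phi=\tilde O(n^{2/(3R-3)}L)$ (Theorem 3).

2. For every $\mathbf m$, every $L$, and $\log^{C}n\le\Gamma\le\sqrt n$ with $C$ an absolute constant, the least $R$ with $\Phi\le\Gamma L$ is $\Theta(\mathcal R)$, where
$$\mathcal R=\frac{\log n}{\log(\Gamma L)}+\log\frac{\log n}{\log\Gamma}$$
(Theorem 5 and Corollary 10). The guarantee of SRank needs $\log n/\log\Gamma$ rounds. For $L\ge n$, its overhead $n^{1/R}$ is replaced by $n^{2^{-\Omega(R)}}$.

3. Every $\mathbf m$ has $\Phi=\tilde\Omega((nL^2)^{1/R})$ for $R\ge2$, which answers the question of [1] (Corollary 10). The factor $\kappa$ in item 1 is also necessary (Theorem 11). So general coarse ranking is polynomially harder than top-$m$ identification in a fixed number $R\ge3$ of rounds.

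As with SRank, one algorithm that knows neither $H$ nor $\delta$ attains all our upper bounds, at a further factor $\log^{O(1)}(nL)$ (Appendix B.1). The results concern pulls and rounds; we do not claim polynomial running time. At constant $\delta$ we do not improve on SRank, and by item 3 only logarithmic factors could be gained there.

**Related Work.** Coarse ranking was studied with full adaptivity in [2]. SRank descends from the elimination algorithms of [3, 4], and its lower bound comes from [5]. Fully adaptive fixed-budget identification is studied in [6–9], and batched top-$m$ identification in [10, 11]. The recent batch complexity bounds of [12–14] concern fixed confidence, where the numbers of pulls and rounds are not fixed in advance. To our knowledge, SRank has remained the best bound for our problem.

We borrow several ideas. Sampling in inverse proportion to rank is from [3]. Guessing and then verifying is from [15], and eliminated arms are rechecked in [12]. Treating sampling errors as moves of a budgeted adversary follows [7, 8]. Our lower bounds use a multi-level product prior as in [5], and end by flipping one arm as in [6].

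**Notations.** Logarithms written $\log$ have base 2. Table 1 lists the recurring symbols.

| Symbol | Meaning |
|---|---|
| $i,e$; $j$; $c$ | arms; a boundary; a cluster |
| $t_i$, $x_i$, $\lambda$ | precision, error factor, error allowance (Definition 3) |
| $P_{ij}(y)$ | the arms of ranks $m_j+1,\dots,p$ if $i$ has rank $p>m_j$ in $y$; otherwise those of ranks $p,\dots,m_j$ |

*Table 1: Notation.*

Note that $\Delta_{ij}(z)\ge g_j(z)$. If $H(z)\le1$, then all gaps are at least 1, at most $s^2$ arms have $\Delta_i(z)\le s$, and at most $s^2$ boundaries have $g_j(z)\le s$.

## 2 A Deterministic Game

Both of our algorithms are strategies in the following game.

**Definition 3** (Ranking Game). Fix an integer $\lambda\ge1$. Given *precisions* $t_i>0$, the *error factors* of a pair $y,z\in\mathbb R^n$ are $x_i=\max\{1,t_i(y_i-z_i)^2\}$. The pair is *close* if $\sum_{i:x_i>1}x_i\le\lambda$.

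An adversary fixes $\theta\in\mathbb R^n$ with $H(\theta)\le1$. In each round the learner raises some precisions and then receives a *report* $y$ with $H(y)\le1$. Under the precisions of that round, the report must be close both to $\theta$ and to the next report. The learner *wins* if at the end $t_i\Delta_i(\theta)^2\ge16\lambda$ for all $i$. Its *cost* is the final value of $\sum_it_i$.

**Lemma 1.** *If a strategy always wins in $R$ rounds at cost at most $W$, then $\Phi=O((\log n+L/\lambda)W)$.*

The next lemma describes how ranks respond to errors. Both lemmas are proved in Appendix B.

**Lemma 2.** *Fix $y,z\in\mathbb R^n$, a boundary $j$ and $\eta\ge0$. Call arm $e$ accurate if $|y_e-z_e|\le\eta+\Delta_{ej}(z)/4$. Suppose that at most $q$ arms are inaccurate.*

*(a) If $q=0$, then $|D_j^y-D_j^z|\le\eta+g_j(z)/4$ and $|\Delta_{ij}(y)-\Delta_{ij}(z)|\le2\eta+\Delta_{ij}(z)/2$. If also $\eta=0<g_j(z)$, then $y$ and $z$ have the same top $m_j$ arms.*

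*(b) $|D_j^y-D_j^z|\le\eta+2(z_{[m_j-q]}-z_{[m_j+q+1]})$.*

*(c) If $\rho\ge\max\{\eta,D_j^z(y_i)\}$, then at most $2q$ arms $e\in P_{ij}(y)$ have $\Delta_{ej}(z)>4\rho$.*

*(d) If in (c) also $\Delta_i(y)>3\rho$ and $i\in C_c(y)$, then $m_{c-1}$ or $m_c$ is within $q$ of $m_j$, and $|P_{ij}(y)|\le16\rho^2H_c(z)+2q$.*

## 3 The Moderate Confidence Case

Our first strategy is AuditRank (Algorithm 1). Put $\ell=\min\{k,\lambda\}$ and assume $\lambda^2\ell\le n^{1/(R-1)}$. Set
$$G=(n\lambda^2\ell)^{1/R}\ge\lambda^2\ell,\qquad B=2^{18}G,\qquad\tau_r=G^r/n.$$
Then $1/n\le\tau_r\le\tau_{R-1}=\lambda^2\ell/G\le1$ for $r<R$. The *exposure* of cluster $c$ to arm $e$ is
$$\pi_{ce}(y)=\max\left\{\frac{\Delta_i(y)}{\Delta_i(y)+|y_i-y_e|}:\ i\in C_c(y),\ |y_i-y_e|\le2\lambda\sqrt n\right\}.$$
Empty maxima are 0.

> **Algorithm 1: AuditRank**
>
> 1. Set $t_i\leftarrow\tau_1$, $x_i\leftarrow1$, and *credits* $\nu_c\leftarrow\ell/k$. Receive a report $y$.
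> 2. For $r=1,\dots,R-1$, execute Lines 3–7.
> 3. (*Verify*) Raise each $t_i$ to at least $B/\Delta_i(y)^2$.
> 4. (*Hedge*) For all $c$, $m\in\{m_{c-1},m_c\}$ and $p$, raise the precision of the arm of rank $p$ in $y$ to at least $B\nu_c/(\ell(1+|p-m|))$.
> 5. (*Audit*) If $x_i>1$, raise $t_i$ to at least $B/\lambda$.
> 6. Receive a report $z$. Let $x$ be the error factors of $(y,z)$ under the precisions held before Line 3.
> 7. Raise each $\nu_c$ to at least $\ell H_c(z)$, and to at least $\frac{\ell}{\lambda}x_e\max\{\pi_{ce}(y),\pi_{ce}(z)\}$ for each $e$ with $x_e>1$. Set $y\leftarrow z$.

With honest reports, Line 3 multiplies the precision of hard arms by about $G$ per round. The adversary can delay a cluster by making it look easy. Line 7 then pays that cluster in credit, which Line 4 spends to keep the delay from compounding.

**Theorem 3.** *Let $R\ge3$. If $L^2\kappa\le n^{1/(R-1)}$, then $\Phi=\tilde O((nL^2\kappa)^{1/R})$. Otherwise $\Phi=\tilde O(n^{2/(3R-3)}L)$.*

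*Proof.* We show that AuditRank wins at cost $O(GR^2\log^2n)$. The two bounds then follow from Lemma 1, with $\lambda=\lfloor L\rfloor$ and $\lambda=\lfloor n^{1/(3R-3)}\rfloor$ respectively. The first case forces $R=O(\log n)$, and in the second we use at most $O(\log n)$ rounds.

**Cost.** Fix $e$, and choose in each cluster an arm attaining $\pi_{ce}(y)$. The distance between two chosen arms is at least the gap of either. So $O(1)$ of them lie within distance 1 of $y_e$, and those at a distance in $(s,2s]$ contribute $O(1)$ to $\sum_c\pi_{ce}(y)$. This sum is therefore $O(\log n)$.

It follows that $\sum_c\nu_c=O(R\ell\log n)$. Also $\nu_c\le\ell$ always. In one round, Line 4 costs $O(BR\log^2n)$, and Lines 3 and 5 cost at most $B$ each.

**The invariant.** Call cluster $c$ *near* boundary $j$ if $m_{c-1}$ or $m_c$ is within $2\lambda$ of $m_j$. Call $j$ *funded* if some near cluster has credit at least 1. If $j$ is unfunded, then $\ell=\lambda$ by Line 1. Let $\bar\nu_j$ be the maximum of 1 and the credits of the near clusters.

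We prove by induction that at the start of iteration $r$, for all $i$ and $j$,
$$x_it_i\ge\min\left\{\frac{\tau_r}{\bar\nu_j},\ \frac{(16\lambda)^2}{\Delta_{ij}(y)^2}\right\}.\tag{1}$$
This holds for $r=1$. Assume it for $r$. Fix $j$, and write $\bar\nu=\bar\nu_j$ and $\epsilon^2=\bar\nu/\tau_r$. Primes denote values at the end of the iteration. In the last iteration we let $z$ stand for $\theta$, and $x'$ for the error factors of $(y,\theta)$ under $t$.

By (1), every arm $e$ satisfies
$$|y_e-z_e|\le\sqrt{x_ex'_e}\,\max\{\epsilon,\ \Delta_{ej}(y)/(16\lambda)\}.\tag{2}$$
Since $x_e,x'_e\le\lambda$, Lemma 2(a) applies with $y,z$ exchanged and $\eta=\lambda\epsilon$. It gives
$$\Delta_{ej}(y)\le2\Delta_{ej}(z)+4\lambda\epsilon.\tag{3}$$
Substituting in (2), we get $|y_e-z_e|\le\sqrt{x_ex_e'}\,\epsilon+\Delta_{ej}(z)/8$. Hence Lemma 2 applies to $(y,z)$ with $\eta=\epsilon$ and $q=2\lambda$.

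Fix an arm $i$. If $t_i'\ge16\lambda$, then $i$ satisfies both the next instance of (1) and the winning condition. So assume $t_i'<16\lambda$. By Line 5 we have $x_i=1$, and therefore
$$\rho:=\sqrt{x_i'}\,\epsilon+2\Delta_{ij}(z)\ \ge\ \max\{\epsilon,D_j^z(y_i)\}.$$
If $j$ is funded, Line 4 gives
$$t_i'\ge\frac{B\bar\nu}{\ell\,(|P_{ij}(y)|+3\lambda)}.\tag{4}$$

**Claim 4.** *If $r<R-1$, then $\bar\nu'\,t_i'\ge B\bar\nu/(64\rho^2)$.*

*Proof of Claim 4.* Let $s=\Delta_i(y)$. If $s\le8\rho$, use Line 3 and $\bar\nu'\ge\bar\nu$. So let $s>8\rho$ and $i\in C_c(y)$. By Lemma 2(d), $c$ is near $j$ and $|P_{ij}(y)|\le16\rho^2H_c(z)+4\lambda$.

Suppose $j$ is funded. By (4),
$$t_i'\ge\min\left\{\frac{B\bar\nu}{32\rho^2\ell H_c(z)},\ \frac{B}{14\ell\lambda}\right\}.$$
The second term exceeds $16\lambda$, so $t_i'$ is at least the first. The claim follows because $\bar\nu'\ge\ell H_c(z)$.

Suppose $j$ is unfunded, so that $\ell=\lambda$, $\bar\nu=1$ and $\epsilon\le\sqrt n$. By symmetry, let $i$ lie below boundary $j$ in $y$. One of the top $m_j$ arms of $y$, say $e$, has $z_e\le z_{[m_j]}\le y_i+\rho$. Put $d=y_e-y_i\ge s$. Then $|y_e-z_e|\ge7d/8$ and $\Delta_{ej}(y)\le d$. So (2) forces
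$$7d/8\le\sqrt{x_ex_e'}\,\epsilon\le\lambda\sqrt n.$$
Consequently $\pi:=\pi_{ce}(y)\ge s/(2d)$.

We have $x_e\pi\le1$: either $x_e=1$, or the previous execution of Line 7 gave $x_e\pi\le\nu_c<1$. In the same way, the present execution gives $x_e'\pi\le\bar\nu'$. Therefore
$$\bar\nu'\ge x_ex_e'\pi^2\ge s^2/(6\epsilon^2).$$
Line 3 gives $t_i'\ge B/s^2$, and $\epsilon\le\rho$. The claim follows. $\square$

We can now finish the induction. If $\Delta_{ij}(z)\le\sqrt{x_i'}\,\epsilon$, then $\rho^2\le9x_i'\bar\nu/\tau_r$, and Claim 4 gives
$$x_i't_i'\ge B\tau_r/(576\bar\nu')\ge\tau_{r+1}/\bar\nu'.$$
Otherwise $\rho\le3\Delta_{ij}(z)$, and $\bar\nu'\le\ell$ gives $t_i'\Delta_{ij}(z)^2\ge B/(576\ell)\ge(16\lambda)^2$.

**The last round.** Let $r=R-1$, and choose $j$ with $\Delta_{ij}(\theta)=\Delta_i(\theta)=:\Delta\ge1$. Recall that $B\tau_{R-1}=2^{18}\lambda^2\ell\le B$.

If $j$ is funded, Lemma 2(c) gives $|P_{ij}(y)|\le16\rho^2+4\lambda$. Then (4) yields
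$$t_i'\ge\frac{B\bar\nu}{\ell\,(32\lambda\bar\nu/\tau_{R-1}+128\Delta^2+7\lambda)}\ge\frac{2^{18}\lambda}{167\Delta^2}.$$
If $j$ is unfunded, then $\ell=\lambda$, and Line 3 with (3) yields
$$t_i'\ge\frac{B}{(2\Delta+4\lambda\epsilon)^2}\ge\frac{2^{18}\lambda}{36\Delta^2}.$$
In both cases $t'_i\Delta^2\ge16\lambda$, so the learner wins. $\square$

## 4 The High Confidence Case

Our second strategy, HedgeRank (Algorithm 2), works at a cost only slightly above $\lambda$. Its parameters satisfy $\lambda\ge\gamma\ge\gamma_0$ and $\lambda\ge\log^8n$. Put $B=\gamma\lambda$ and $M=\lambda^{1/8}$. The constants $C_1$ and then $\gamma_0$ are chosen sufficiently large. All precisions and weights are rounded up to powers of two, and $y$ is the latest report.

> **Algorithm 2: HedgeRank**
>
> *Phase I.* Set $t_i\leftarrow256\lambda/n$, receive a report, and set $\eta\leftarrow\sqrt n$. While $\eta\ge M$:
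>
> 1. Record $t^\circ\leftarrow t$. Raise each $t_i$ to at least $B/\Delta_i(y)^2$, and receive the report $y'$ that follows $y$.
> 2. If $t_i^\circ(y_i-y_i')^2>\lambda/M$, raise $t_i$ to at least $B/M$. Receive a report, and set $\eta\leftarrow\eta/\sqrt M$.
>
> *Phase II.* Set $J\leftarrow[k-1]$, $K\leftarrow\sqrt\lambda$, and *weights* $u_{ij}\leftarrow1/n$. Repeat the following *epoch*:
>
> 3. Remove from $J$ each $j$ such that $t_i\Delta_{ij}(y)^2\ge64\lambda$ for all $i$.
> 4. Play $C_1$ rounds, preceded in the first epoch by $C_1\lceil\log n/\log\lambda\rceil$ warm-up rounds. In each round:
>    - For $j\in J$, let the *class* $A_{ij}$ consist of the arms $e$ with $(t_e,u_{ej})=(t_i,u_{ij})$. Raise $u_{ij}$ to at least $200/|P_{ij}(y)\cap A_{ij}|$.
>    - Raise $t_i$ to at least $B/\Delta_i(y)^2$ and to at least $\frac BK\sum_{j\in J}u_{ij}$. Receive a report.
> 5. Stop if $K\le\gamma^{1/10}$. Otherwise set $K\leftarrow K^{23/24}$.

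Phase I settles all but $\sqrt\lambda$ boundaries. In Phase II each remaining boundary spends its own share of the budget. Ranking within a class lets a neglected hard arm catch up, because few of its classmates are close to the boundary. The adversary cannot disturb most boundaries at once, so each epoch shrinks $J$ polynomially.

**Theorem 5.** *There is an absolute constant $C$ such that for every $\mathbf m$, every $L$ and $2\le\Gamma\le\sqrt n$, having $R\ge C\mathcal R$ implies $\Phi=\tilde O(\Gamma L)$.*

*Proof.* We show that HedgeRank wins at cost $B\log^{O(1)}(n\lambda)$. Its number of rounds is
$$O\left(1+\frac{\log n}{\log\lambda}+\log\frac{\log\lambda}{\log\gamma}\right).$$
The theorem then follows from Lemma 1, with $L'=\min\{L,n\}$ and
$$\gamma=\gamma_0\min\{\Gamma,\sqrt{\Gamma L'}\},\qquad\lambda=\big\lceil\gamma_0(\log^8n)\max\{L',\sqrt{\Gamma L'}\}\big\rceil.$$

Gaps without an argument refer to $\theta$. Call $j$ *$\eta$-safe* if $t_i\max\{\eta,\Delta_{ij}\}^2\ge256\lambda$ for all $i$.

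Every report has $|y_i-\theta_i|\le\sqrt{\lambda/t_i}$. So Lemma 2(a) shows that Line 3 removes every 0-safe boundary. With $y$ and $\theta$ exchanged, it shows that every removed boundary has $t_i\Delta_{ij}^2\ge16\lambda$ for all $i$.

**Phase I.** Initially all boundaries are $\sqrt n$-safe. Line 2 applies to at most $M$ arms, so an iteration costs $O(B)$.

**Claim 6.** *One iteration makes all but $2M^{3/2}$ of the $\eta$-safe boundaries $\eta'$-safe, where $\eta'=\eta/\sqrt M$.*

*Proof of Claim 6.* Let $X$ be the set of arms with $t_e^\circ(y_e-\theta_e)^2>\lambda/M$ and $|y_e-\theta_e|\le\eta$. Then $|X|\le M$. Let $z$ equal $y$ on $X$ and $\theta$ elsewhere. Sorting contracts the $\ell_1$ distance, so at most $M^{3/2}$ ranks $p$ have $|z_{[p]}-\theta_{[p]}|>\eta'$. Fix an $\eta$-safe $j$ such that neither $m_j$ nor $m_j+1$ is among these ranks.

For $e\notin X$, safety gives $|y_e-\theta_e|\le(\eta'+\Delta_{ej})/16$, whichever of the two conditions defining $X$ fails. For such $e$ we also have $\Delta_{ej}\le\Delta_{ej}(z)+\eta'$. So Lemma 2(a) applies to $(y,z)$ with $\eta'$, and gives
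$$D_j^y(\theta_i)\le2\Delta_{ij}+3\eta'\quad\text{for all }i.$$

If Line 2 applies to $i$, then $t_i\eta'^2\ge B$. Otherwise $|y_i-y_i'|\le\eta'+\Delta_{ij}$, and Line 1 gives $|y_i'-\theta_i|\le\Delta_i(y)/2$. Thus
$$\Delta_i(y)\le D_j^y(y_i)\le3\Delta_{ij}+4\eta'+\Delta_i(y)/2.$$
Line 1 now gives $t_i\max\{\eta',\Delta_{ij}\}^2\ge B/196\ge256\lambda$. $\square$

There are $O(\log n)=O(M)$ iterations, and at most $M^2$ boundaries have $g_j\le M$. So Phase I leaves at most $M^4=\sqrt\lambda$ boundaries that are not 0-safe.

**Phase II.** For a report $y$ received during an epoch, let $x$ be the error factors of $(y,\theta)$. The *charge* of $j\in J$ is
$$\chi_j=\sum_{e:x_e>1}u_{ej}(y_e-\theta_e)^2.$$
By Line 4,
$$\sum_{j\in J}\chi_j\le K,\qquad u_{ej}(y_e-\theta_e)^2\le\frac KB\le\frac1{\gamma\sqrt\lambda}\quad\text{if }x_e=1.\tag{5}$$
Call $i$ *covered* for $j$ if $u_{ij}\Delta_{ij}^2\ge1$. The number $q_j$ of uncovered arms never increases. From here on, Lemma 2 is applied with $z=\theta$, and with $\eta=0$ unless stated otherwise.

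**Claim 7.** *Let $\omega\le\sqrt\lambda$ exceed a large constant. If $\chi_j\le\omega$ in two consecutive reports, then the two updates based on them reduce $q_j$ from $q$ to at most $\max\{\omega^3,q/\sqrt\omega\}$.*

*Proof of Claim 7.* Assume $q\ge\omega^3$. By (5), for $N\le1600\omega$, at most $N\omega$ arms have $u_{ej}(y_e-\theta_e)^2>1/N$.

The first report thus has at most $q+16\omega\le2q$ inaccurate arms. Suppose both $u_{ij}\Delta_{ij}^2$ and $u_{ij}(y_i-\theta_i)^2$ are at most $1/100$. Apply Lemma 2(c) with $\rho=0.2/\sqrt{u_{ij}}$. Any $e\in A_{ij}$ with $\Delta_{ej}\le4\rho$ is uncovered, so $|P_{ij}(y)\cap A_{ij}|\le5q$. After the update, all but $100\omega$ arms therefore have
$$u_{ij}\ge\min\{1/q,\ 1/(100\Delta_{ij}^2)\}.$$

Taking $N=1600\omega$, the second report has at most $1700\omega^2$ inaccurate arms for $\eta=\sqrt{q/\omega}$. Put $Q=1700\omega^2+q/\omega$. For an accurate $i$ with $\Delta_{ij}^2\ge Q$, Lemma 2(c) with $\rho=3\Delta_{ij}$ gives $|P_{ij}(y)|\le146\Delta_{ij}^2$. So $i$ becomes covered. At most $2Q\le q/\sqrt\omega$ arms remain. $\square$

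**Claim 8.** *Suppose that $\sigma_e\ge|y_e-\theta_e|$ is constant on the classes for $j$, and that all but $q$ arms have $\sigma_e<\Delta_{ej}/20$. Then the next update gives $u_{ij}\ge1/q$ to every $i$ with $\sigma_i>\Delta_{ij}/4$.*

*Proof of Claim 8.* At most $q$ arms are inaccurate, and at most $q$ arms of $A_{ij}$ have $\Delta_{ej}\le20\sigma_i$. Lemma 2(c) with $\rho=5\sigma_i$ gives $|P_{ij}(y)\cap A_{ij}|\le3q$. $\square$

We show by induction that the $C_1$ main rounds of each epoch begin with
$$|J|\le K\quad\text{and}\quad q_j\le K^4\ \text{ for all }j\in J.\tag{6}$$
Note that $K\ge\gamma^{1/11}$ is always large. Claim 7 with $\omega=K$ applies to every $j\in J$. So the warm-up establishes (6), and each epoch ends with $q_j\le K^3\le(K^{23/24})^4$. It remains to shrink $J$.

Put $\omega=K^{1/12}$. By (5), all but $O(K/\omega)$ boundaries of $J$ have charge at most $\omega$ in every main round. Call these *typical*. By Claim 7, after $O(1)$ rounds they have $q_j\le\omega^3$. For a typical $j$, each later report of the epoch then has at most $q:=\lceil2\omega^3\rceil$ inaccurate arms. Define
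$$d_j=\theta_{[m_j-q]}-\theta_{[m_j+q+1]},\qquad h_j=\sum_{i:\Delta_{ij}\le8d_j}\Delta_{ij}^{-2}.$$

We have $\sum_jh_j=O(q)$. To see this, fix $i$ and $s>0$, and consider the boundaries with $s\le\Delta_{ij}\le\min\{2s,8d_j\}$. For all but $2q$ of them, the interval defining $d_j$ lies in $[\theta_i-2s,\theta_i+2s]$. Each spacing between consecutive means is counted in at most $2q+1$ of the $d_j$, and $d_j\ge s/8$. So there are $O(q)$ such boundaries. Summing over $s=2^a\Delta_i$ for $a\ge0$, and then over $i$, gives the bound.

Thus all but $O(K/\omega)$ boundaries of $J$ are typical and have $h_j\le\omega^{-8}$. Fix one of them. Then $\Delta_{ij}^2\ge g_j^2\ge\omega^8$ for all $i$. The quantity $\sigma_i$ defined by
$$\sigma_i^2=\min\{\lambda/t_i,\ \omega/u_{ij}\}$$
bounds $|y_i-\theta_i|$, is constant on classes, and never increases. Consider the next update for an accurate arm $i$.

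- If $\Delta_{ij}>d_j$, Lemma 2(b) gives $\Delta_i(y)\le4\Delta_{ij}$. Afterwards $\sigma_i^2\le16\Delta_{ij}^2/\gamma$.
- If $\Delta_{ij}\le d_j$, Lemma 2(c) with $\rho=2\Delta_{ij}$ gives $|P_{ij}(y)|\le64h_j\Delta_{ij}^2+2q=O(\Delta_{ij}^2/\omega^5)$. Afterwards $\sigma_i^2=O(\Delta_{ij}^2/\omega^4)$.

Now Claim 8 applies. Since $\omega q\le\omega^8/16$, one more update gives $\sigma_i\le\Delta_{ij}/4$ for every arm. By Lemma 2(a), the following report has $\Delta_i(y)\le\frac32\Delta_{ij}$ for all $i$. The round after it makes $j$ 0-safe. At most $O(K^{11/12})\le K^{23/24}$ boundaries survive the next Line 3, which proves (6).

In the last epoch, take instead $\sigma_i^2=\lambda/t_i\le K/(\gamma u_{ij})$. Covered arms have $\sigma_i<\Delta_{ij}/20$, so Claim 8 applies to every $j\in J$ with $q=K^4$. Since $K^5/\gamma\le1/16$, the update gives $\sigma_i\le\Delta_{ij}/4$ for all $i$. Hence the learner wins.

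Finally, (6) gives $t_i=O(B)$, and $u_{ij}\le256$. So each boundary has $O(\log^2(n\lambda))$ classes. Each class adds $O(\log n)$ to $\sum_iu_{ij}$ per round, which gives the cost bound. $\square$

## 5 Lower Bounds

We turn to matching lower bounds. Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 9.** *For every $\mathbf m$ and every $\Gamma\ge64$, if*
$$n\ge4\prod_{s=1}^R\min\{\Gamma L,\ \Gamma^{F_s}\},$$
*then $\Phi=\Omega(\Gamma L/R^6)$. In addition, $\Phi=\Omega(L)$ always holds.*

**Corollary 10.** *Let $\mathbf m$ be arbitrary. If $R\ge2$, then $\Phi=\tilde\Omega((nL^2)^{1/R})$. If $\log^Cn\le\Gamma\le\sqrt n$ for a large constant $C$, then the least $R$ with $\Phi\le\Gamma L$ is $\Theta(\mathcal R)$.*

*Proof.* The product in Theorem 9 is at most $(\Gamma L)^R/L^2$. Choose $\Gamma$ with $\Gamma L=(nL^2/4)^{1/R}$. If $\Gamma\ge64$, then $R\le\log n$ and the theorem applies. Otherwise use $\Phi=\Omega(L)$.

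For the second statement, the upper bound is Theorem 5 with $\sqrt\Gamma$. For the lower bound we may assume $R\le\log n$. If $\Phi\le\Gamma L$, then the hypothesis of Theorem 9 must fail for $\Gamma^2$. So $n<4(\Gamma^2L)^R$ and $n<4\Gamma^{2^{R+1}}$, which give $R=\Omega(\mathcal R)$. $\square$

For bounded $k$, this matches the first bound of Theorem 3 for every $\mathbf m$. The dependence on $k$ is tight as well.

**Theorem 11.** *Let $R\ge3$, $k\le n/2$ and $L^2\kappa\le n^{1/(R-1)}$. Some $\mathbf m$ with $k$ clusters has $\Phi=\tilde\Omega((nL^2\kappa)^{1/R})$.*

Both proofs hide hard arms among easy ones. In early rounds ordinary sampling noise does this. In late rounds the hard arms are few, and we pay for an unlikely run of rewards. Appendices B.3 and B.4 give the details.

## 6 Conclusion

We have found the optimal budget, up to logarithmic factors, as a function of $n,k,R,L$ when $L^2\kappa\le n^{1/(R-1)}$ and $k\le n/2$. We have also found the optimal number of rounds, up to a constant factor, for all $\mathbf m$ and $L$. The exact exponent of $n$ for larger $L$ and many clusters remains open, as does a polynomial-time implementation.

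---

## A Probability Tools

We regard each arm's rewards as drawn in advance. Let $\hat\theta_{i,N}$ be the mean of the first $N$ rewards of arm $i$.

**Lemma 12.** *Let $1\le N_0\le T\le8nN_0$ and $\xi_i=\max_{N_0\le N\le T}N(\hat\theta_{i,N}-\theta_i)^2$. If $\beta\ge C\log n$ for a large constant $C$, then $\sum_{i:\xi_i>\beta}\xi_i\le2(L+1)$ with probability at least $1-e^{-L}$.*

*Proof.* Hoeffding's maximal inequality states that
$$\Pr\Big[\max_{N\le N'}N|\hat\theta_{i,N}-\theta_i|\ge s\Big]\le2e^{-2s^2/N'}.$$
Applied to $O(\log n)$ dyadic ranges, it gives $\Pr[\xi_i\ge s]=O(\log n)\,e^{-s}$. Hence $\mathbb E\exp(\frac12\xi_i\mathbf 1\{\xi_i>\beta\})\le1+1/n$. Independence and Markov's inequality finish the proof. $\square$

**Lemma 13.** *Consider Bernoulli arms with means in $[1/4,3/4]$. Let $\Pr'$ arise from $\Pr$ by moving at most $s$ means by at most $d$ each. Suppose the event $E$ depends on each moved arm only through its first $w$ rewards. Then for every $a\ge1$,*
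$$|\Pr[E]-{\Pr}'[E]|\le\sqrt{3swd^2},\qquad\ln\frac1{\Pr'[E]}\le\Big(1+\frac1a\Big)\ln\frac1{\Pr[E]}+O(aswd^2).$$
*The instance and the moved arms may be random, provided they are chosen before the rewards.*

*Proof.* The first bound is Pinsker's inequality. For the second, let $Z$ be the likelihood ratio of $\Pr$ to $\Pr'$ on the relevant rewards. Each reward adds to $\ln Z$ a term with range $O(d)$ and nonpositive mean under $\Pr'$. Hoeffding's lemma gives $\mathbb E'Z^{a+1}\le\exp(O(a^2swd^2))$. Now apply Hölder's inequality to $\Pr[E]=\mathbb E'[Z\mathbf 1_E]$. $\square$

## B Missing Proofs

### B.1 Proof of Lemma 1

Round rewards randomly to $\{0,1\}$, so that there are finitely many histories. Put $\beta=C(\log n+L/\lambda)$ and $\bar H=T/(8\beta W)$, and suppose $H(\theta)\le\bar H$. Since $H(\theta)\ge n$, we have $T\ge8n$.

Let $N_0=\lfloor T/(4n)\rfloor$. We realize precision $t_i$ by bringing the number of pulls of arm $i$ to
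$$N_i=\max\{N_0,\lceil4\beta\bar Ht_i\rceil\}.$$
At cost at most $W$, this uses at most $T$ pulls.

Let $\xi_i(z)=\max_{N_0\le N\le N_i}N(\hat\theta_{i,N}-z_i)^2$. Call $z$ *consistent* if
$$H(z)\le\bar H\quad\text{and}\quad\sum_{i:\xi_i(z)>\beta}\xi_i(z)\le\beta\lambda/2.$$
After each round, pick a consistent $z$ and report $\sqrt{\bar H}z$. This is the step for which we give no efficient implementation. Stop if there is no such $z$, or if the cost would exceed $W$. Output the clustering of the empirical means.

On the event of Lemma 12, $\theta$ is always consistent. A vector that is consistent in some round is also consistent in earlier rounds. Two consistent vectors satisfy
$$t_i\bar H(y_i-z_i)^2\le\max\{\xi_i(y),\xi_i(z)\}/\beta,$$
so their rescalings are close. The reports therefore form a legal play with hidden vector $\sqrt{\bar H}\theta$.

The strategy wins, so $N_i\Delta_i(\theta)^2\ge64\beta\lambda\ge64\xi_i$. Each empirical mean is thus within $\Delta_i(\theta)/8$ of $\theta_i$. By Lemma 2(a), the output is correct. $\square$

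**Removing the tuning.** Run copies in parallel for $\bar H=2^{-a}T$ with $a\ge1$, for both strategies, and for all admissible $\lambda,\gamma$ that are powers of two of size $n^{O(1)}$. Cut each copy off after $R$ rounds. Give it an allowance of $T/(a^2\log^{O(1)}n)$, and the largest $\beta$ for which $4\beta\bar HW$ fits in that allowance. Pull each arm as often as the most demanding copy asks, so that the $N_0$ initial pulls and the rounding are paid only once.

The output rule is common to all copies, and further pulls do not harm the argument above. So one correctly tuned copy suffices. The loss is a factor $\log^2(T/H)\log^{O(1)}n$, which is $\log^{O(1)}(nL)$ at the budgets of Theorems 3 and 5.

### B.2 Proof of Lemma 2

The maps $f_\pm(v)=v\pm(\eta+D_j^z(v)/4)$ are increasing, and an accurate arm has $f_-(z_e)\le y_e\le f_+(z_e)$. Hence
$$f_-(z_{[p+q]})\le y_{[p]}\le f_+(z_{[p-q]}).$$
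Taking $p=m_j$ and $p=m_j+1$ gives the inequalities of (a) and (b). The last assertion of (a) follows from $f_-(z_{[m_j]})>f_+(z_{[m_j+1]})$.

For (c) and (d), assume by symmetry that $i$ has rank $p>m_j$ in $y$. Write $a=z_{[m_j]}$ and $b=z_{[m_j+1]}$. Both are within $\rho$ of $y_i$. Call $e$ *far* if $\Delta_{ej}(z)>4\rho$, and *high* or *low* according to its side of $j$ in $z$. For accurate arms:

1. a low arm has $y_e\le f_+(b)\le b+2\rho$;
2. a far high arm has $y_e>b+2\rho$;
3. a far low arm has $y_e<a-2\rho\le y_i$.

By fact 1, at most $m_j+q$ arms have $y_e>b+2\rho$, so at most $q$ of them lie in $P_{ij}(y)$. By facts 2 and 3, any other far arm of $P_{ij}(y)$ is inaccurate. This proves (c).

In (d), the top $m_{c-1}$ arms of $y$ exceed $y_i+3\rho\ge b+2\rho$. So $m_j\le m_{c-1}\le m_j+q$. By fact 3, at least $p-q$ arms are not both far and low. The arms of ranks $m_{c-1}+1,\dots,p-q$ in $z$ therefore lie in $C_c(z)$ and have gap at most $4\rho$. Thus $p-q-m_{c-1}\le16\rho^2H_c(z)$, and (d) follows. $\square$

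### B.3 Proof of Theorem 9

**Conventions.** Round $L$ and $\Gamma$ down to integers. Put $B=\Gamma L$ and $\varepsilon=1/(1000R)$. All arms are Bernoulli. For a tiny $\alpha>0$, we measure distances in multiples of $\alpha$, and pulls and $H$ in multiples of $\alpha^{-2}$.

Certain boundaries, no two sharing a cluster, receive distinct fixed *centers* in $[1/3,2/3]$. The arms we describe lie at bounded *offsets* from their centers. All other arms have fixed means that respect the clustering and differ from the centers. They contribute $o(1)$ to $H$ as $\alpha\to0$.

It suffices to prove the following statement.

> $(*)$ Every $R$-round algorithm with budget $\varepsilon^3B$ errs with probability at least $\exp(-O(R^2L))$ on some instance with $H=O(R)$.

Indeed, the majority of $a$ parallel runs of error $e^{-L}$ has error at most $2^ae^{-aL/2}\le e^{-aL/7}$. Taking $a=\Theta(R^2)$, we get $\Phi=\Omega(B/R^6)$ from $(*)$.

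The bound $\Phi=\Omega(L)$ follows in the same way. Swap two arms at distance 1 across a boundary. Lemma 13 with $a=1$ shows that budget $W$ leaves error $\exp(-O(1+W))$, and a constant number of parallel runs gives the bound.

**Hiding by ordinary noise.** Let $N_0,N_1,\dots$ decrease by a factor of at least 64 at each step. Put $w_0=0$ and $w_r=\varepsilon^2B/N_{r-1}$. An *item* is a set of one or two arms. It is *$r$-quiet* if, for every $s\le r$, it has at most $w_s$ pulls by the end of round $s$. Whether some given items are all $(r+1)$-quiet depends on their arms only through the first $w_r$ rewards.

**Lemma 14.** *Take $U\in[N_0,2N_0]$ items. Independently give each one level $r\in\{1,\dots,r_0\}$ with probability $N_r/U$, and level 0 otherwise. Suppose that for $1\le r<r_0$, passing from level $r$ to level $r+1$ moves an item's means by at most $\varepsilon/\sqrt{w_r}$. Then the expected number of level-$r_0$ items that are not $r_0$-quiet is at most $N_{r_0}/200$.*

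*Proof.* Pick a uniformly random item, and let $\Pr_r$ be the law given that its level is $r$. Under $\Pr_r$ its expected number of pulls is at most $2\varepsilon^3B/N_r$. So it exceeds $w_{r+1}$ pulls with probability at most $2\varepsilon$. By Lemma 13,
$${\Pr}_{r+1}[(r+1)\text{-quiet}]\ge{\Pr}_r[(r+1)\text{-quiet}]-3\varepsilon\ge{\Pr}_r[r\text{-quiet}]-5\varepsilon.$$
Sum over $r<r_0\le R$. $\square$

**The instance.** Define
$$N_R=N_{R+1}=1,\qquad N_{r-1}=\Gamma N_r\min\{L,N_{r+1}\}.$$
By induction, $N_0=\prod_{s\le R}\min\{\Gamma L,\Gamma^{F_s}\}\le n/4$.

Pair up consecutive clusters, omitting the smaller of the first and last if $k$ is odd. The larger clusters of the pairs hold at least $n/4$ arms. Choose $N_0$ of these as *test arms*. In each pair, put one arm of the other cluster, the *pivot*, at offset 0. Orient offsets so that test arms are negative.

A test arm of level $r$ has offset $-\sqrt{N_r}$. Let $\Sigma$ be the sum of $(\text{offset})^{-2}$ over the test arms. Every instance below has $H\le2\Sigma+o(1)$.

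Say that *stage $r$ holds with loss $\psi_r$* if there are a random instance and a random set $S$ of test arms at offset $-\sqrt{N_r}$, both chosen before the rewards, such that with probability at least $e^{-\psi_r}$,
$$\Sigma=O(R),\qquad|S|\ge N_r/2,\qquad\text{at least half of }S\text{ is }r\text{-quiet}.$$

Let $r_0<R$ be the last index with $N_{r_0}\ge L$, or 0 if there is none. For $1\le r<r_0$ we have $w_rN_r=\varepsilon^2$. So Lemma 14 applies with the test arms as items, and $\mathbb E\Sigma=O(R)$. Let $S$ be the level-$r_0$ arms. Since $N_{r_0}\ge64$, the inequalities of Chebyshev and Markov give stage $r_0$ with loss $\ln2$.

**Hiding by unlikely rewards.** Assume stage $r$, where $r_0\le r<R$, so that $N_{r+1}<L$. At most $\varepsilon N_r$ arms ever exceed $w_{r+1}$ pulls. So on the event of stage $r$, at least a quarter of $S$ is $(r+1)$-quiet.

Choose $S'\subseteq S$ uniformly of size $N_{r+1}$, independently of the run. On that event, all of $S'$ is $(r+1)$-quiet with conditional probability at least $8^{-N_{r+1}}\ge e^{-3L}$.

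Move $S'$ to offset $-\sqrt{N_{r+1}}$. This adds at most 1 to $\Sigma$. Since $N_{r+1}w_rN_r\le L$, Lemma 13 with $a=R$ gives stage $r+1$ with
$$\psi_{r+1}\le(1+1/R)(\psi_r+3L)+O(RL).$$
Hence $\psi_R=O(R^2L)$.

At stage $R$, the set $S$ is a single arm at offset $-1$ with at most $w_R\le L$ pulls. If the output is wrong on half of this event, $(*)$ holds. Otherwise move the arm to offset $+1$. It exchanges clusters with its pivot, so the formerly correct output becomes wrong. A last application of Lemma 13 gives $(*)$. $\square$

### B.4 Proof of Theorem 11

If $L$ is bounded, the result follows from Corollary 10. So let $L$ be large, and put $\ell=\lfloor\kappa/2\rfloor$. Choose $\mathbf m$ with $2\ell$ consecutive clusters of size at least $n/(8\ell)$, followed by singletons.

Let $\Gamma$ be the largest integer with $(\Gamma L)^R\le nL^2\ell/16$. The hypothesis gives $\Gamma=\Omega(L\kappa)$, so $\Gamma\ge64\ell$. It also gives $R=O(\log n)$. We keep the conventions of B.3 and prove $(*)$.

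Pair the large clusters into $\ell$ *groups*. Set
$$N_{R-1}=\ell\Gamma,\qquad N_{R-2}=\Gamma^2,\qquad N_r=B^{R-2-r}\Gamma^2/\ell\quad(r\le R-3).$$
Then $N_0\le n/16$. Form $\lceil N_0/\ell\rceil$ items in each group, each with one arm from the upper cluster and one from the lower. Their offsets are as follows.

| Level | Upper arm | Lower arm |
|---|---|---|
| $r\le R-3$ | $\sqrt{N_r}$ | $-\sqrt{N_r}$ |
| $R-2$ | $\Gamma$ | $-\Gamma/\sqrt\ell$ |
| $R-1$ | $\Gamma$ | $-\sqrt\Gamma$ |

We have $w_rN_r=\varepsilon^2$ for $1\le r\le R-3$, and $w_{R-2}=\varepsilon^2\ell/\Gamma^2$. So Lemma 14 applies with $r_0=R-1$.

Choose a uniformly random group, and let $S$ be its set of level-$(R-1)$ items. Then $\mathbb E|S|=\Gamma$. Let $\Sigma$ be the sum of $(\text{offset})^{-2}$ over the arms of all items, except that a lower arm outside the chosen group contributes $\max\{|\text{offset}|,\Gamma\}^{-2}$. Each level contributes $O(1)$ to $\mathbb E\Sigma$.

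Also choose a uniformly random item of $S$. With probability at least $1/4$, we have $\Sigma=O(R)$ and $|S|\ge\Gamma/2$, and at least half of $S$, including the chosen item, is $(R-1)$-quiet. This event depends on the chosen item only through its first $w_{R-2}$ rewards.

Move the upper arm of the chosen item to offset 0, and drop it from $\Sigma$. Since $w_{R-2}\Gamma^2\le\ell\le L$, the event keeps probability $\exp(-O(RL))$ by Lemma 13.

The moved arm is now a pivot, and the lower arms of $S$ are test arms at offset $-\sqrt\Gamma$. This is stage $R-1$ of B.3, with $N_{R-1}$ replaced by $\Gamma$, $N_R=1$, $w_{R-1}=\varepsilon^2B/\Gamma^2$ and $w_R=\varepsilon^2B/\Gamma$. The bound $H\le2\Sigma+o(1)$ holds from here on, because all upper arms of the other groups have offset at least $\Gamma$. The last two moves of B.3 now give $(*)$. $\square$
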